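\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[boxruled,linesnumbered]{algorithm2e}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bp}{\mathbf p}
\newcommand{\bw}{\mathbf w}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\wn}[1]{\|#1\|_{\bw}}
\newcommand{\eos}{\hfill$\square$}
\newenvironment{proof}{\noindent\textit{Proof.}}{\hfill$\blacksquare$\par\medskip}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Best-response algorithms that reach every equilibrium of diagonally dominant and strongly monotone mixed-integer games}
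\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study best-response (BR) algorithms for mixed-integer Nash equilibrium problems (MI-NEPs) with convex, possibly unbounded, constraints. Fabiani and Sagratella proved that BR iterates approach a bounded region containing all equilibria if the continuous BR map is a contraction and mixed-integer BRs are uniformly close to continuous ones. We improve this theorem in two ways. First, we remove the closeness assumption for all diagonally dominant games, and for all contractive games that satisfy standard regularity conditions. Second, we replace the region by the equilibria themselves. We split the strategies according to the residues of their integer components modulo a number that depends on neither the constraints nor the dimension. Each class contains at most one equilibrium, and an averaged BR method that uses only responses from the class converges to it linearly from any starting point. This holds for diagonally dominant games and, with no contraction assumption, for all Lipschitz strongly monotone games. In the latter case, with $d$ integer variables, monotonicity constant $\mu$ and curvature at most $L$ for the players who control integer variables, $(\lfloor L/\mu\rfloor+1)^d$ runs reach all equilibria. For every noninteger $L/\mu>1$, some game has exactly this many.
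\end{abstract}

\section{Introduction}

Indivisible decisions, such as production lots or operating levels of a device, lead to games in which each player solves a mixed-integer program. For continuous Nash equilibrium problems (NEPs), contraction or strong monotonicity gives a unique equilibrium and simple methods that converge to it linearly \cite{Scutari,BT}. With integer restrictions there may be no equilibrium or very many, and best-response (BR) iterations may cycle around an equilibrium without reaching it. The work on mixed-integer NEPs (MI-NEPs) most relevant here falls into three groups.

\begin{itemize}
\item Enumeration and cutting planes. Branch-and-prune methods compute the entire solution set \cite{Sag16,Sag19,SS}, and \cite{Sag19} also gives conditions for this set to be finite. Methods based on cuts are developed in \cite{DS,DHSS}. Termination is generally obtained from boundedness of the strategy sets; see the survey \cite{CDLS}.

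\item BR methods for structured games. Convergence to exact or approximate equilibria is known for potential games \cite{Sag17} and for 2-groups partitionable games \cite{Sag16}.

\item BR methods for games with a contractive relaxation. Fabiani and Sagratella \cite[Theorem~1]{FS} assume that the continuous BR map is a contraction of modulus $\alpha$ in a maximum norm with weights $w_\nu$. They also assume that every mixed-integer BR of a player with $i_\nu$ integer variables is within $\beta\sqrt{i_\nu}$ of the continuous BR. They prove that the iterates come asymptotically within
\begin{equation}\label{eq:FS}
\frac{2\beta}{1-\alpha}\,\max_\nu w_\nu\sqrt{i_\nu}
\end{equation}
of every equilibrium. Sankaranarayanan \cite{San} proves that the iterates do not diverge in convex quadratic games on full lattices whose interaction matrices have norm less than one. His proof also rests on a uniform bound between discrete and continuous BRs.
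\end{itemize}

The results in the last group leave three gaps. A finite $\beta$ need not exist: it is established in \cite{FS} only for bounded sets and for box constraints on the integer variables. The error \eqref{eq:FS} does not vanish, even when the equilibrium is unique. Finally, general strongly monotone games are covered in \cite{FS} only after a change of the costs, which usually changes the equilibria. Our contributions address these points.

\begin{itemize}
\item We prove the theorem of \cite{FS} under a strictly weaker hypothesis, with the global constant in \eqref{eq:FS} replaced by a local one that is always finite and never larger (Theorem~\ref{th:region}). For diagonally dominant games, which are the games for which \cite{FS} verifies contraction, arbitrary closed convex constraints are allowed.

\item We bound the number of equilibria by $m^d$, where $d$ is the number of integer variables and $m$ depends only on the contraction modulus or on $L/\mu$ (Theorem~\ref{th:count}). Example~\ref{ex:count} shows how sharp these bounds are.

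\item For diagonally dominant games with any $\alpha<1$, we give a BR method whose runs converge linearly to all the equilibria, under the same update schedules as in \cite{FS} (Theorem~\ref{th:dd}). The asymptotic error \eqref{eq:FS} becomes zero.

\item We obtain exact linear convergence for all Lipschitz strongly monotone games, under neither assumption of \cite{FS} (Theorem~\ref{th:sm}). For noninteger $L/\mu$, the number of runs equals the largest possible number of equilibria.
\end{itemize}

We combine two ideas from other areas. The first is that congruent integer points of a convex set have further integer points between them. This is classical \cite{Bell} and underlies the midpoint lemma of \cite{LVZ}. Closest to our use of it, Dadush, Eisenbrand and Rothvoss \cite{DER} guess the residues of a solution, modulo a number proportional to the dimension, to reduce exact integer programming to approximate integer programming. The second idea is greedy averaging \cite{Jones,Zhang}. We use it as an inner loop, in the spirit of conditional gradient sliding \cite{LZ}; see also \cite{REG} for variational inequalities. To our knowledge, their application to BR maps and the resulting theorems are new.

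\section{Problem definition and main assumptions}\label{sec:problem}

We use the model of \cite{FS}. Player $\nu\in\cI\triangleq\{1,\dots,N\}$ chooses $x^\nu\in\R^{n_\nu}$ and, given the choices $\bx^{-\nu}$ of the others, solves
\begin{equation}\label{eq:game}
\min_{x^\nu}\ \theta_\nu(x^\nu,\bx^{-\nu})\quad\text{s.t.}\quad
x^\nu\in\Omega_\nu\triangleq X_\nu\cap(\Z^{i_\nu}\times\R^{n_\nu-i_\nu}).
\end{equation}
Here $\theta_\nu$ is continuously differentiable and convex in $x^\nu$, the set $X_\nu$ is closed and convex, and $\Omega_\nu\neq\emptyset$. Put $X\triangleq\prod_\nu X_\nu$, $\Omega\triangleq\prod_\nu\Omega_\nu$ and $d\triangleq\sum_\nu i_\nu$. For $\by\in X$ write
\[
f_\nu^{\by}\triangleq\theta_\nu(\cdot,\by^{-\nu}),\qquad
R_\nu(\by)\triangleq\argmin_{\Omega_\nu}f_\nu^{\by},\qquad
T_\nu(\by)\triangleq\argmin_{X_\nu}f_\nu^{\by}.
\]
As in \cite{FS}, the continuous BR $T_\nu(\by)$ is assumed to be a single point. A closed convex function with one nonempty bounded sublevel set has all its sublevel sets bounded \cite[Corollary~8.7.1]{Rock}. Hence $f_\nu^\by$ has compact sublevel sets in $X_\nu$, and attains its minimum on every nonempty closed subset of $X_\nu$.

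\begin{definition}
A point $\bx^*\in\Omega$ is an equilibrium of \eqref{eq:game} if $x^{*,\nu}\in R_\nu(\bx^*)$ for all $\nu\in\cI$. The set of equilibria, which may be empty, is denoted by $\cS$.\eos
\end{definition}

Fix a norm on each $\R^{n_\nu}$. For positive weights $\bw$ let $\wn{\bx}\triangleq\max_\nu w_\nu\|x^\nu\|$. Our first assumption is exactly Assumption~1 of \cite{FS}.

\begin{assumption}\label{as:contr}
There are $\alpha\in[0,1)$ and $\bw>0$ such that $T\triangleq(T_\nu)_{\nu\in\cI}$ satisfies $\wn{T(\bz)-T(\by)}\le\alpha\wn{\bz-\by}$ for all $\by,\bz\in X$.\eos
\end{assumption}

By Banach's theorem, $T$ then has a unique fixed point $\overline\bx$, the equilibrium of the relaxed NEP.

\begin{assumption}\label{as:alt}
Each player $\nu$ satisfies at least one of the following conditions.
\begin{enumerate}[(a)]
\item There is $\beta>0$ with $\|\widehat x-T_\nu(\by)\|\le\beta\sqrt{i_\nu}$ for all $\by\in\Omega$ and $\widehat x\in R_\nu(\by)$.
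\item Assumption~\ref{as:contr} persists on segments: for every segment $Y\subseteq X_\nu$ and all $\by,\bz\in X$, the minimizer $T^Y_\nu(\by)$ of $f_\nu^\by$ on $Y$ is unique, and $w_\nu\|T^Y_\nu(\bz)-T^Y_\nu(\by)\|\le\alpha\wn{\bz-\by}$.
\item The functions $f_\nu^\by$, $\by\in X$, are strongly convex on $X_\nu$ with a common modulus; $\|\nabla_{x^\nu}\theta_\nu(\bx)\|_2\le C(1+\|\bx\|_2)$ on $X$ for some $C$; and $X_\nu$ is a rational polyhedron or has a point of $\Omega_\nu$ in its interior.\eos
\end{enumerate}
\end{assumption}

Assumption~2 of \cite{FS} requires (a) for every player. Conditions (b) and (c) make no reference to mixed-integer BRs. For exact convergence we use either one of the next two standard hypotheses, each on its own.

\begin{assumption}[Diagonal dominance]\label{as:dd}
The norms are Euclidean, and there are $\alpha\in[0,1)$, $\bw>0$ and $\sigma_\nu>0$ such that, for all $\nu\in\cI$ and $\by,\bz\in X$, the function $f_\nu^\by$ is $\sigma_\nu$-strongly convex on $X_\nu$ and
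\[
w_\nu\|\nabla f_\nu^\bz(x)-\nabla f_\nu^\by(x)\|_2\le\alpha\sigma_\nu\wn{\bz-\by}\qquad\text{for all }x\in X_\nu.
\]
\eos
\end{assumption}

\begin{assumption}[Strong monotonicity]\label{as:sm}
The map $F\triangleq(\nabla_{x^\nu}\theta_\nu)_{\nu\in\cI}$ is $\mu$-strongly monotone and $\ell$-Lipschitz on $X$ in the Euclidean norm, with $0<\mu\le\ell$. We denote by $L\in(0,\ell]$ a common Lipschitz constant of $\nabla f_\nu^\by$ on $X_\nu$, for all $\by\in X$ and all $\nu$ with $i_\nu>0$.\eos
\end{assumption}

Section~\ref{sec:assumptions} shows that Assumption~\ref{as:dd} follows from the matrix criterion used in \cite{FS}, and that it implies Assumptions~\ref{as:contr} and~\ref{as:alt}.

Let $m$ be a positive integer. Two points of $\Omega_\nu$, or of $\Omega$, are \emph{congruent modulo $m$} if their integer components are congruent modulo $m$. No condition is placed on the continuous components. The equivalence classes are closed, and $\Omega$ has at most $m^d$ of them, each a product $K=\prod_\nu K_\nu$ of classes of the players. If $p,p_1,\dots,p_q\in K_\nu$ and $q\le m$, then
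\begin{equation}\label{eq:key}
p+\frac1m\sum_{t=1}^q(p_t-p)\in\Omega_\nu .
\end{equation}
Indeed, this point is a convex combination of points of $X_\nu$, and its first $i_\nu$ components are integers.

\section{Best-response methods}\label{sec:methods}

We begin with the method analyzed in \cite{FS}. Throughout, the sets $\cJ^k\subseteq\cI$ are such that each player is selected at least once in any $h$ consecutive iterations. This covers the Jacobi and Gauss--Seidel orders.

\begin{algorithm}[ht]
Take $\bx^0\in\Omega$\;
\For{$k=0,1,\dots$}{
 Take $x^{k+1,\nu}\in R_\nu(\bx^k)$ for $\nu\in\cJ^k$, and $x^{k+1,\nu}:=x^{k,\nu}$ for $\nu\notin\cJ^k$\;
}
\caption{Plain BR method\label{alg:plain}}
\end{algorithm}

Under Assumptions~\ref{as:contr} and~\ref{as:alt}, Proposition~\ref{pr:step} in Section~\ref{sec:assumptions} provides $a\in[\alpha,1)$ and $c\ge0$ such that
\begin{equation}\label{eq:step}
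w_\nu\|\widehat x-\overline x^\nu\|\le a\wn{\by-\overline\bx}+c
\qquad\text{for all }\nu\in\cI,\ \by\in\Omega,\ \widehat x\in R_\nu(\by).
\end{equation}
Put $r\triangleq c/(1-a)$ and, with $\sup\emptyset=0$,
\[
b(s)\triangleq\sup\bigl\{w_\nu\|\widehat x-T_\nu(\by)\| : \nu\in\cI,\ \by\in\Omega,\ \wn{\by-\overline\bx}\le s,\ \widehat x\in R_\nu(\by)\bigr\}.
\]
The function $b$ is nondecreasing. It is finite, since \eqref{eq:step} and Assumption~\ref{as:contr} give $b(s)\le(a+\alpha)s+c$. Let $b^\circ\triangleq\lim_{s\downarrow r}b(s)$ and $[t]_+\triangleq\max\{t,0\}$.

\begin{theorem}\label{th:region}
Under Assumptions~\ref{as:contr} and~\ref{as:alt}, every sequence $\{\bx^k\}$ generated by Algorithm~\ref{alg:plain} has the following properties.
\begin{enumerate}[(i)]
\item Every $\bx^*\in\cS$ satisfies $\wn{\bx^*-\overline\bx}\le r$, and for all $k$
\[
\wn{\bx^k-\overline\bx}\le r+a^{\lfloor k/h\rfloor}\bigl[\wn{\bx^0-\overline\bx}-r\bigr]_+ .
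\]
\item If $s\ge r$ and $\wn{\bx^{k_0}-\overline\bx}\le s$, then for all $k\ge k_0$ and $\bx^*\in\cS$
\[
\wn{\bx^k-\bx^*}\le\frac{2b(s)}{1-\alpha}
+\alpha^{\lfloor (k-k_0)/h\rfloor}\Bigl[\wn{\bx^{k_0}-\bx^*}-\frac{2b(s)}{1-\alpha}\Bigr]_+ .
\]
\item The sequence has a cluster point. Every cluster point $\widetilde\bx$ lies in $\Omega$ and satisfies
\[
\wn{\widetilde\bx-\overline\bx}\le\frac{b^\circ}{1-\alpha},\qquad
\wn{\widetilde\bx-\bx^*}\le\frac{2b^\circ}{1-\alpha}\quad\text{for all }\bx^*\in\cS .
\]
\end{enumerate}
\eos
\end{theorem}

\begin{proof}
(i) Taking $\by=\bx^*$ and $\widehat x=x^{*,\nu}$ in \eqref{eq:step} gives $(1-a)\wn{\bx^*-\overline\bx}\le c$. The bound on the iterates follows from \eqref{eq:step} and Proposition~\ref{pr:async} in the Appendix.

(ii) By (i), restarted at $k_0$, the point $\bx^*$ and all $\bx^k$ with $k\ge k_0$ lie within distance $s$ of $\overline\bx$. Thus, for $k\ge k_0$ and $\nu\in\cJ^k$,
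\[
w_\nu\|x^{k+1,\nu}-x^{*,\nu}\|\le w_\nu\|T_\nu(\bx^k)-T_\nu(\bx^*)\|+2b(s)\le\alpha\wn{\bx^k-\bx^*}+2b(s),
\]
and Proposition~\ref{pr:async} applies.

(iii) The sequence is bounded by (i), and $\Omega$ is closed. Fix $s>r$. For all large $k$, (i) gives $\wn{\bx^k-\overline\bx}\le s$, and therefore $w_\nu\|x^{k+1,\nu}-\overline x^\nu\|\le\alpha\wn{\bx^k-\overline\bx}+b(s)$ for $\nu\in\cJ^k$. Proposition~\ref{pr:async} and (ii) yield both inequalities with $b(s)$ in place of $b^\circ$. Now let $s\downarrow r$.
\end{proof}

Theorem~\ref{th:region} contains \cite[Theorem~1]{FS}. If (a) holds for all players, then $b(s)\le\overline b\triangleq\beta\max_\nu w_\nu\sqrt{i_\nu}$ for every $s$, so (iii) implies \eqref{eq:FS}. For the iteration count, let $\gamma>1$ with $\gamma\alpha<1$, let $j=\lfloor k/h\rfloor$, and suppose as in \cite{FS} that $\wn{\bx^0-\bx^*}\le2\overline b\gamma^j/(1-\gamma\alpha)$. Then (ii), with $k_0=0$ and $s$ large, gives
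\[
\wn{\bx^k-\bx^*}\le2\overline b\Bigl(\sum_{t=0}^{j-1}\alpha^t+\frac{(\gamma\alpha)^j}{1-\gamma\alpha}\Bigr)\le\frac{2\overline b}{1-\gamma\alpha},
\]
which is the bound of \cite{FS} divided by $\gamma$. The main gain lies in \eqref{eq:step}, which holds even when no finite $\beta$ exists (Example~\ref{ex:parabola}).

\subsection{About the number of equilibria}

When a mixed-integer BR is compared only with points of its own class, it satisfies the optimality conditions of a continuous BR up to a \emph{relative} error. By contrast, the error allowed by condition (a) is additive.

\begin{proposition}\label{pr:growth}
Let $\by\in X$, $f=f_\nu^\by$ and $\widehat x\in R_\nu(\by)$, and let $K_\nu$ be the class of $\widehat x$ modulo $m$.
\begin{enumerate}[(i)]
\item If player $\nu$ satisfies Assumption~\ref{as:alt}(b), $p\in K_\nu$ and $Y=[\widehat x,p]$, then $\|\widehat x-T^Y_\nu(\by)\|\le\|p-\widehat x\|/m$.
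\item Under Assumption~\ref{as:dd}, if $z$ is the average of $q\le m$ points of $K_\nu$, not necessarily distinct, then
\[
f(z)-f(\widehat x)\ge\frac{\sigma_\nu}2\Bigl(1-\frac qm\Bigr)\|z-\widehat x\|_2^2 .
\]
\item Under Assumption~\ref{as:sm}, $\nabla f(\widehat x)^\top(p-\widehat x)\ge-\frac L{2m}\|p-\widehat x\|_2^2$ for all $p\in K_\nu$.\eos
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By \eqref{eq:key}, $x'=\widehat x+(p-\widehat x)/m$ lies in $\Omega_\nu$, so $f(x')\ge f(\widehat x)$. By convexity, $f\ge f(\widehat x)$ on $[x',p]$. The unique minimizer on $Y$ therefore lies in $[\widehat x,x']$.

(ii) Let $s=q/m$. By \eqref{eq:key}, $\widehat x+s(z-\widehat x)\in\Omega_\nu$. Hence
\[
f(\widehat x)\le f(\widehat x+s(z-\widehat x))\le(1-s)f(\widehat x)+sf(z)-\tfrac{\sigma_\nu}2s(1-s)\|z-\widehat x\|_2^2 .
\]
Rearrange and divide by $s$.

(iii) If $i_\nu=0$, the left-hand side is nonnegative by first-order optimality. Otherwise, with $x'$ as in (i), the descent lemma gives
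\[
0\le f(x')-f(\widehat x)\le\tfrac1m\nabla f(\widehat x)^\top(p-\widehat x)+\tfrac L{2m^2}\|p-\widehat x\|_2^2 .
\]
Multiply by $m$.
\end{proof}

\begin{theorem}\label{th:count}
Each class modulo $m$ contains at most one equilibrium, so that $|\cS|\le m^d$, in each of the following cases:
\begin{enumerate}[(i)]
\item every player satisfies Assumption~\ref{as:alt}(b), and $m>2/(1-\alpha)$;
\item Assumption~\ref{as:dd} holds, and $m>1/(1-\alpha)$;
\item Assumption~\ref{as:sm} holds, and $m>L/\mu$.\eos
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\by,\bz\in\cS$ be congruent. In each case we apply the corresponding item of Proposition~\ref{pr:growth} at both points.

(i) With $Y=[y^\nu,z^\nu]$ we get
\[
(1-\tfrac2m)\,w_\nu\|y^\nu-z^\nu\|\le w_\nu\|T^Y_\nu(\by)-T^Y_\nu(\bz)\|\le\alpha\wn{\by-\bz}.
\]

(ii) Let $g=f_\nu^\by-f_\nu^\bz$. Adding the two inequalities with $q=1$ gives
\[
\sigma_\nu(1-\tfrac1m)\|y^\nu-z^\nu\|_2^2\le g(z^\nu)-g(y^\nu)\le\alpha\sigma_\nu w_\nu^{-1}\wn{\by-\bz}\,\|y^\nu-z^\nu\|_2 .
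\]
Thus $(1-\frac1m)\wn{\by-\bz}\le\alpha\wn{\by-\bz}$.

(iii) Adding the inequalities over both points and all players gives
\[
\mu\|\by-\bz\|_2^2\le(F(\by)-F(\bz))^\top(\by-\bz)\le\tfrac Lm\|\by-\bz\|_2^2 .
\]
In all three cases, the condition on $m$ forces $\by=\bz$.
\end{proof}

The next example shows that (iii) is sharp and that (ii) is nearly so.

\begin{example}\label{ex:count}
Take $d$ independent pairs of unconstrained players. In each pair, one player chooses $x\in\Z$ with cost $\frac L2x^2-Bxy-\frac L2x$, and the other chooses $y\in\R$ with cost $\frac M2y^2-Bxy$, where $L,M>0$ and $B^2<LM$. The equilibrium conditions are $y=Bx/M$ and $|x-By/L-\frac12|\le\frac12$. The latter becomes $0\le(L-B^2/M)x\le L$, so
\[
|\cS|=\Bigl(\Bigl\lfloor\frac{L}{L-B^2/M}\Bigr\rfloor+1\Bigr)^d .
\]
Given $L>\mu>0$, choose $M>\mu$ and $B^2=(L-\mu)(M-\mu)$. The Jacobian of $F$ is symmetric with least eigenvalue $\mu$, and $L-B^2/M\to\mu$ as $M\to\infty$. If $L/\mu\notin\Z$, then $|\cS|=(\lfloor L/\mu\rfloor+1)^d$ for large $M$. This is the bound in (iii).

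With $L=M=1$ and $B=\alpha$, Assumption~\ref{as:dd} holds and $|\cS|=(\lfloor1/(1-\alpha^2)\rfloor+1)^d$. For $\alpha<\frac12$ this equals the bound $2^d$ in (ii). For every $\alpha<1$, the two bases differ by a factor of at most two.\eos
\end{example}

\subsection{Exact convergence for diagonally dominant problems}

Theorem~\ref{th:count} suggests searching each class separately. Simply restricting the BRs to a class costs a factor of about two in the contraction estimate, which is affordable only if $\alpha<\frac12$. Algorithm~\ref{alg:avg} removes this factor by averaging $q\ge2$ responses. It uses a parameter $\tau\ge0$ and strongly convex functions $\varphi_\nu^k$, which are specified in the theorems below. We write $H_q\triangleq\sum_{t=1}^q1/t$.

\begin{algorithm}[ht]
Take a class $K=\prod_\nu K_\nu$ modulo $m$, and any $\bx^0\in X$\;
\For{$k=0,1,\dots$}{
 \ForAll{$\nu\in\cJ^k$}{
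  Set $z_0:=0$\;
  \For{$t=1,\dots,q$}{
   Take $p_t\in\argmin_{p\in K_\nu}\ \varphi_\nu^k\bigl(\frac{t-1}tz_{t-1}+\frac1tp\bigr)+\frac{\tau(t-1)}{2t^2}\|p-z_{t-1}\|_2^2$\;
   Set $z_t:=\frac{t-1}tz_{t-1}+\frac1tp_t$\;
  }
  Set $x^{k+1,\nu}:=\frac1{q-H_q}\sum_{t=1}^{q-1}\frac t{t+1}z_t$\;
 }
 Set $x^{k+1,\nu}:=x^{k,\nu}$ for $\nu\notin\cJ^k$\;
}
\caption{Averaged BR method in a residue class\label{alg:avg}}
\end{algorithm}

After an affine change of variables, each inner problem is a convex mixed-integer program with the same numbers of integer and continuous variables as an ordinary BR. It has a solution because $K_\nu$ is closed and the objective is continuous and coercive. The point $z_t$ is the average of $p_1,\dots,p_t$, and $\sum_{t=1}^{q-1}t/(t+1)=q-H_q$. The iterates therefore stay in $X$, although they need not lie in $\Omega$.

\begin{proposition}\label{pr:inner}
Consider one update of Algorithm~\ref{alg:avg}, and suppose that $\varphi=\varphi_\nu^k$ is $\sigma$-strongly convex on $X_\nu$ with $\sigma>\tau$. Put $V_t\triangleq\frac1t\sum_{j=1}^t\|p_j-z_t\|_2^2$. Then, for every $p\in K_\nu$,
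\begin{equation}\label{eq:inner}
\frac{\sigma-\tau}2\Bigl(1-\frac{H_q}q\Bigr)\|x^{k+1,\nu}-p\|_2^2\le\varphi(p)-\varphi(z_q)-\frac\tau2V_q .
\end{equation}
\eos
\end{proposition}

\begin{proof}
Let $\Psi_t=\varphi(z_t)+\frac\tau2V_t-\varphi(p)$. Since $V_1=0$ and $z_1=p_1$ minimizes $\varphi$ on $K_\nu$, we have $\Psi_1\le0$. For $t\ge2$, the update formula for a sample variance reads
\[
V_t=\tfrac{t-1}tV_{t-1}+\tfrac{t-1}{t^2}\|p_t-z_{t-1}\|_2^2 .
\]
Comparing $p_t$ with $p$ and using strong convexity gives
\[
\varphi(z_t)+\tfrac{\tau(t-1)}{2t^2}\|p_t-z_{t-1}\|_2^2
\le\tfrac{t-1}t\varphi(z_{t-1})+\tfrac1t\varphi(p)-\tfrac{(\sigma-\tau)(t-1)}{2t^2}\|p-z_{t-1}\|_2^2 .
\]
Add $\frac{\tau(t-1)}{2t}V_{t-1}-\varphi(p)$ to both sides and multiply by $t$ to obtain
\[
t\Psi_t\le(t-1)\Psi_{t-1}-\tfrac{\sigma-\tau}2\,\tfrac{t-1}t\,\|z_{t-1}-p\|_2^2 .
\]
Summing over $t=2,\dots,q$ and applying Jensen's inequality, we conclude that
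\[
-q\Psi_q\ge\frac{\sigma-\tau}2\sum_{t=1}^{q-1}\frac t{t+1}\|z_t-p\|_2^2\ge\frac{\sigma-\tau}2(q-H_q)\|x^{k+1,\nu}-p\|_2^2 .
\]
Division by $q$ gives \eqref{eq:inner}.
\end{proof}

\begin{theorem}\label{th:dd}
Let Assumption~\ref{as:dd} hold, let $\bx^*\in\cS$, and let $K$ be the class of $\bx^*$ modulo $m$.
\begin{enumerate}[(i)]
\item Suppose that $H_q+1\le(1-\alpha)q$ and $m=q^2$. Run Algorithm~\ref{alg:avg} on $K$ with $\varphi_\nu^k=f_\nu^{\bx^k}$ and $\tau=0$. Then, for every $\bx^0\in X$ and all $k$,
\[
\wn{\bx^k-\bx^*}\le(\sqrt\alpha)^{\lfloor k/h\rfloor}\,\wn{\bx^0-\bx^*}.
\]
\item If $\alpha<\frac12$ and $m>1/(1-2\alpha)$, averaging is not needed. Algorithm~\ref{alg:plain}, with each $\Omega_\nu$ replaced by $K_\nu$, satisfies the same bound with $2\alpha m/(m-1)<1$ in place of $\sqrt\alpha$.\eos
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $k$ and $\nu\in\cJ^k$. Put $f=f_\nu^{\bx^k}$ and $\delta=\alpha w_\nu^{-1}\wn{\bx^k-\bx^*}$. By Assumption~\ref{as:dd}, $f-f_\nu^{\bx^*}$ is $\sigma_\nu\delta$-Lipschitz on $X_\nu$. Let $z$ be an average of $j\le m$ points of $K_\nu$. Proposition~\ref{pr:growth}(ii), applied at $\bx^*$, then gives
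\begin{equation}\label{eq:pert}
f(x^{*,\nu})-f(z)\le\sigma_\nu\delta\|z-x^{*,\nu}\|_2-\frac{\sigma_\nu}2\Bigl(1-\frac jm\Bigr)\|z-x^{*,\nu}\|_2^2 .
\end{equation}

(i) Take $z=z_q$ and $j=q$, so that $j/m=1/q$. Maximizing over $\|z-x^{*,\nu}\|_2$ bounds the right-hand side of \eqref{eq:pert} by $\sigma_\nu\delta^2/(2(1-1/q))$. Inequality \eqref{eq:inner} with $p=x^{*,\nu}$ now yields
\[
P\,\|x^{k+1,\nu}-x^{*,\nu}\|_2^2\le\delta^2,\qquad\text{where }
P\triangleq\Bigl(1-\frac{H_q}q\Bigr)\Bigl(1-\frac1q\Bigr)>1-\frac{H_q+1}q\ge\alpha .
\]
Hence $w_\nu\|x^{k+1,\nu}-x^{*,\nu}\|_2\le\sqrt\alpha\,\wn{\bx^k-\bx^*}$. Apply Proposition~\ref{pr:async} with $c=0$.

(ii) Take $z=x^{k+1,\nu}$ and $j=1$. Since $z$ minimizes $f$ on $K_\nu$, the left-hand side of \eqref{eq:pert} is nonnegative. Thus $\|x^{k+1,\nu}-x^{*,\nu}\|_2\le2\delta m/(m-1)$, and we conclude in the same way.
\end{proof}

The class of $\bx^*$ need not be known in advance, since one run per class reaches every equilibrium. In (i) one may take
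\[
q=\Bigl\lceil\frac2{1-\alpha}\Bigl(1+\ln\frac2{1-\alpha}\Bigr)\Bigr\rceil,
\]
because $H_q\le1+\ln q\le\frac{(1-\alpha)q}2+\ln\frac2{1-\alpha}$. Thus $q$, $m$ and the rate depend on $\alpha$ alone. They do not depend on the constraints, the conditioning of the costs, or the number of variables. For $\alpha<\frac14$, item (ii) allows $m=2$, and Example~\ref{ex:count} shows that all $2^d$ runs may be needed.

\subsection{Exact convergence for strongly monotone problems}

Without contraction, we let the players respond to proximal linearizations of their costs. Each inner problem of Algorithm~\ref{alg:avg} is then a Euclidean projection onto $K_\nu$. A positive $\tau$ lets us use the smallest modulus allowed by Theorem~\ref{th:count}.

\begin{theorem}\label{th:sm}
Let Assumption~\ref{as:sm} hold, and let $m>L/\mu$ be an integer. Put
\[
\tau=\frac Lm,\qquad \sigma=\tau+\frac{\ell^2}{\mu-\tau},\qquad \omega=\frac{(\mu-\tau)^2}{\ell^2},
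\]
and choose $q$ with $H_q\le\omega q/2$. Let $\bx^*\in\cS$, and run Algorithm~\ref{alg:avg} on its class modulo $m$ with $\cJ^k=\cI$ and
\[
\varphi_\nu^k(x)=F_\nu(\bx^k)^\top x+\frac\sigma2\|x-x^{k,\nu}\|_2^2 .
\]
Then, for every $\bx^0\in X$ and all $k$,
\[
\|\bx^k-\bx^*\|_2^2\le(1-\omega/2)^k\,\|\bx^0-\bx^*\|_2^2 .
\]
\eos
\end{theorem}

\begin{proof}
Fix $k$ and let $\xi=\sigma(\bx^k-\bx^*)-(F(\bx^k)-F(\bx^*))$. For a player $\nu$, write $\varphi=\varphi_\nu^k$ and $e=z_q-x^{*,\nu}$. Since $\nabla\varphi(x^{*,\nu})=F_\nu(\bx^*)-\xi^\nu$, we have
\[
\varphi(z_q)-\varphi(x^{*,\nu})=(F_\nu(\bx^*)-\xi^\nu)^\top e+\tfrac\sigma2\|e\|_2^2 .
\]
Averaging Proposition~\ref{pr:growth}(iii), applied at $\bx^*$, over $p_1,\dots,p_q$ gives
\[
F_\nu(\bx^*)^\top e\ge-\frac\tau{2q}\sum_{t=1}^q\|p_t-x^{*,\nu}\|_2^2=-\frac\tau2\bigl(\|e\|_2^2+V_q\bigr).
\]
The variance therefore cancels from the right-hand side of \eqref{eq:inner}:
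\[
\varphi(x^{*,\nu})-\varphi(z_q)-\frac\tau2V_q\le(\xi^\nu)^\top e-\frac{\sigma-\tau}2\|e\|_2^2\le\frac{\|\xi^\nu\|_2^2}{2(\sigma-\tau)} .
\]
Put $s=\sigma-\tau=\ell^2/(\mu-\tau)$. Using \eqref{eq:inner} with $p=x^{*,\nu}$ and summing over the players, we get
\[
(1-\omega/2)\,\|\bx^{k+1}-\bx^*\|_2^2\le\|\xi\|_2^2/s^2 .
\]
By Assumption~\ref{as:sm}, $\|\xi\|_2^2\le(\sigma^2-2\sigma\mu+\ell^2)\|\bx^k-\bx^*\|_2^2$. Since $0<\tau<\mu$,
\[
\sigma^2-2\sigma\mu+\ell^2=s^2-2s(\mu-\tau)+\ell^2-\tau(2\mu-\tau)\le s^2-\ell^2=s^2(1-\omega).
\]
Each iteration thus multiplies the squared error by at most $(1-\omega)/(1-\omega/2)\le1-\omega/2$.
\end{proof}

With $m=\lfloor L/\mu\rfloor+1$, the number of runs equals the number of equilibria in Example~\ref{ex:count}. With the larger modulus $m=\lceil2L/\mu\rceil$ we have $\omega\ge\mu^2/(4\ell^2)$. The number of outer iterations then has the same order as the classical bound for the projected gradient method on a continuous NEP.

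\begin{example}
Let $x^1,x^2\in\Z$ be unconstrained, with $\theta_1=(x^1)^2+\kappa x^1x^2$ and $\theta_2=(x^2)^2-\kappa x^1x^2$. The origin is an equilibrium. For $\kappa$ slightly larger than $1$, these are the costs of \cite[Example~1]{FS}, where Algorithm~\ref{alg:plain} cycles through the points $(\pm1,\pm1)$. For $\kappa\ge2$, Assumption~\ref{as:contr} fails, since $T\circ T=-(\kappa/2)^2\,\mathrm{id}$. For every $\kappa$, however, $\mu=L=2$, so Theorem~\ref{th:sm} applies with $m=2$. The run on the class of even points converges to the origin from any starting point.\eos
\end{example}

\subsection{Remark about inexact responses}

Suppose that each $p_t\in K_\nu$ is optimal only up to an error $\varepsilon$ in objective value. In the proof of Proposition~\ref{pr:inner}, the bound on $t\Psi_t$ then increases by $t\varepsilon$, so the right-hand side of \eqref{eq:inner} increases by $(q+1)\varepsilon/2$. After taking square roots, the one-step estimates in Theorems~\ref{th:dd}(i) and~\ref{th:sm} gain an additive term $O(\sqrt\varepsilon)$. The iterates approach an $O(\sqrt\varepsilon)$ neighborhood of $\bx^*$ at the same rates.

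\section{Discussion on the assumptions}\label{sec:assumptions}

\subsection{Conditions for Assumption~\ref{as:dd} and its relation with contraction}

For twice continuously differentiable costs, let
\[
\sigma_\nu=\inf_{\bx\in X}\lambda_{\min}\bigl(\nabla^2_{x^\nu x^\nu}\theta_\nu(\bx)\bigr),\qquad
\overline\sigma_{\nu\nu'}=\sup_{\bx\in X}\|\nabla^2_{x^\nu x^{\nu'}}\theta_\nu(\bx)\|_2 .
\]
The criterion for Assumption~\ref{as:contr} in \cite[Proposition~2]{FS}, which follows \cite{Scutari}, is that $\sigma_\nu>0$ and
\begin{equation}\label{eq:ups}
\sum_{\nu'\neq\nu}w_{\nu'}^{-1}\overline\sigma_{\nu\nu'}\le\alpha\,w_\nu^{-1}\sigma_\nu\qquad\text{for all }\nu\in\cI,
\end{equation}
for some $\alpha<1$.

\begin{proposition}\label{pr:dd}
Condition \eqref{eq:ups} implies Assumption~\ref{as:dd}. Assumption~\ref{as:dd} implies Assumption~\ref{as:contr}, and Assumption~\ref{as:alt}(b) for every player. The constants $\alpha$ and $\bw$ are the same throughout.\eos
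\end{proposition}

\begin{proof}
The mean value inequality gives $\|\nabla f_\nu^\bz(x)-\nabla f_\nu^\by(x)\|_2\le\sum_{\nu'\ne\nu}\overline\sigma_{\nu\nu'}w_{\nu'}^{-1}\wn{\bz-\by}$, which proves the first claim. For the second, let $Y\subseteq X_\nu$ be nonempty, closed and convex, and let $u$ and $v$ be the unique minimizers of $f_\nu^\by$ and $f_\nu^\bz$ on $Y$. Strong convexity and the two optimality conditions give
\[
\sigma_\nu\|v-u\|_2^2\le(\nabla f_\nu^\by(v)-\nabla f_\nu^\by(u))^\top(v-u)\le(\nabla f_\nu^\by(v)-\nabla f_\nu^\bz(v))^\top(v-u).
\]
Hence $w_\nu\|v-u\|_2\le\alpha\wn{\bz-\by}$. Take $Y=X_\nu$, or take $Y$ to be a segment.
\end{proof}

Theorems~\ref{th:region}, \ref{th:count} and~\ref{th:dd} thus apply to every game that satisfies \eqref{eq:ups}, with no further hypothesis.

\subsection{On Assumption~\ref{as:alt}}

We now prove the estimate on which Theorem~\ref{th:region} rests. The constants are explicit in cases (a) and (b). In case (c), the constant $c$ comes from a compactness argument.

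\begin{proposition}\label{pr:step}
Under Assumptions~\ref{as:contr} and~\ref{as:alt}, inequality \eqref{eq:step} holds for some $a\in[\alpha,1)$ and $c\ge0$.\eos
\end{proposition}

\begin{proof}
It suffices to find constants for each player and take their maxima. Let $\by\in\Omega$, $\widehat x\in R_\nu(\by)$ and $t=\wn{\by-\overline\bx}$. By Assumption~\ref{as:contr},
\begin{equation}\label{eq:Tbound}
w_\nu\|T_\nu(\by)-\overline x^\nu\|\le\alpha t .
\end{equation}

In case (a), take $a=\alpha$ and $c=w_\nu\beta\sqrt{i_\nu}$.

In case (b), fix an integer $m>1/(1-\alpha)$. In each class of $\Omega_\nu$ modulo $m$, choose a minimizer of $\overline f\triangleq f_\nu^{\overline\bx}$. Let $\lambda$ be the largest value of $\overline f$ at these finitely many points, and put
\[
g_\nu\triangleq\max\{\|x-\overline x^\nu\| : x\in X_\nu,\ \overline f(x)\le\lambda\}<\infty .
\]
Let $p$ be the chosen point congruent to $\widehat x$, and let $Y=[\widehat x,p]$. Since $\overline f(T^Y_\nu(\overline\bx))\le\overline f(p)\le\lambda$, both $p$ and $T^Y_\nu(\overline\bx)$ are within $g_\nu$ of $\overline x^\nu$. By Proposition~\ref{pr:growth}(i) and condition (b),
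\begin{align*}
\|\widehat x-\overline x^\nu\|
&\le\|\widehat x-T^Y_\nu(\by)\|+\|T^Y_\nu(\by)-T^Y_\nu(\overline\bx)\|+\|T^Y_\nu(\overline\bx)-\overline x^\nu\|\\
&\le\tfrac1m\bigl(\|\widehat x-\overline x^\nu\|+g_\nu\bigr)+\alpha w_\nu^{-1}t+g_\nu .
\end{align*}
This is \eqref{eq:step} with $a=\frac{\alpha m}{m-1}<1$ and $c=\frac{m+1}{m-1}w_\nu g_\nu$.

In case (c), let $\sigma$ be the modulus of strong convexity, $f=f_\nu^\by$ and $z=T_\nu(\by)$. Let $p$ be a Euclidean nearest point to $z$ in $\Omega_\nu$. Since $z$ minimizes $f$ on $X_\nu$ and $\widehat x$ minimizes it on $\Omega_\nu$,
\[
\tfrac\sigma2\|\widehat x-z\|_2^2\le f(\widehat x)-f(z)\le f(p)-f(z)\le\|\nabla f(p)\|_2\,\|p-z\|_2 .
\]
By \eqref{eq:Tbound} and Proposition~\ref{pr:dist} in the Appendix, for every $\varepsilon>0$ there is $C_\varepsilon$, independent of $\by$, with $\|p-z\|_2\le\varepsilon t+C_\varepsilon$. Taking $\varepsilon=1$ and using the growth bound in (c) gives $\|\nabla f(p)\|_2\le C'(1+t)$ for a fixed $C'$. Therefore
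\[
\|\widehat x-z\|_2^2\le\tfrac{2C'}\sigma(1+t)(\varepsilon t+C_\varepsilon)\qquad\text{for every }\varepsilon>0 .
\]
Choosing $\varepsilon$ small enough, we obtain $w_\nu\|\widehat x-z\|\le\frac{1-\alpha}2t+c$ for some $c$ independent of $\by$ and $\widehat x$. Together with \eqref{eq:Tbound}, this is \eqref{eq:step} with $a=(1+\alpha)/2$.
\end{proof}

Our hypotheses are strictly weaker than those of \cite{FS}, even for arbitrarily weak coupling.

\begin{example}\label{ex:parabola}
Player~1 chooses $x\in\Z^2$ with $x_2\ge x_1^2$, and player~2 chooses $y\in\R^2$. The costs are $\theta_1=\frac12\|x-\alpha y\|_2^2$ and $\theta_2=\frac12\|y-\alpha x\|_2^2$ with $0<\alpha<1$, so Assumption~\ref{as:dd} holds. For a positive integer $j$, put $s=j+\frac12$ and $z=(s,s^2)$, and define $y$ by $\alpha y=z+\lambda(2s,-1)$ with $\lambda>0$. Up to a term independent of $x$,
\[
\theta_1=\tfrac12\|x-z\|_2^2+\lambda\bigl[(x_2-x_1^2)+(x_1-s)^2\bigr],
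\]
so the continuous BR is $z$. On $\Omega_1$, the bracket equals $\frac14$ at $(j,j^2)$ and $(j+1,(j+1)^2)$, and is at least $\frac54$ elsewhere. For large $\lambda$, the integer BR is one of these two points, and both are farther than $j$ from $z$. Condition (a) therefore fails for every $\beta$.\eos
\end{example}

On the other hand, Assumption~\ref{as:alt} cannot be deleted, and the hypotheses of \cite{FS} alone do not make $\cS$ finite.

\begin{example}\label{ex:necessary}
Let $X_1=\{x\in\R^3:x_2=\sqrt2x_1\}$ with $i_1=2$, and $X_2=\R$ with $i_2=0$. Consider the costs
\[
\theta_1=(x_1-\tfrac y4)^2+(x_2-\sqrt2x_1)^2+\bigl(x_3+\kappa(4x_1-y)\bigr)^2,\qquad
\theta_2=(y-\tfrac{x_3}2)^2,
\]
each of which is strongly convex in the player's own variable. Then $T_1=(y/4,\sqrt2y/4,0)$ and $T_2=x_3/2$, so Assumption~\ref{as:contr} holds with $\alpha=\frac12$, unit weights and Euclidean norms. However, $\Omega_1=\{(0,0)\}\times\R$, and the mixed-integer BR of player~1 is $(0,0,\kappa y)$.

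For $\kappa=4$, the origin is the unique equilibrium, but the Jacobi iterates satisfy $y^{k+2}=2y^k$ and diverge if $y^0\neq0$. In particular, the requirement on $X_\nu$ in (c) cannot be omitted.

For $\kappa=2$, add the constraints $|x_3|\le2$ and $|y|\le1$. Now Assumption~\ref{as:contr} holds and both players satisfy (a), yet every feasible point with $x_3=2y$ is an equilibrium. Hence no finite collection of convergent runs reaches all of $\cS$. This also shows that the uniqueness statement in \cite[Proposition~1]{FS} needs a further condition.\eos
\end{example}

\section{Practical usage of the BR algorithms}\label{sec:usage}

Algorithm~\ref{alg:avg} admits a stopping rule that needs no prior bound on the equilibria. Take $\cJ^k=\cI$. In the setting of Theorem~\ref{th:dd}(i), let $|\cdot|=\wn{\cdot}$ and $\rho=\sqrt\alpha$. In that of Theorem~\ref{th:sm}, let $|\cdot|=\|\cdot\|_2$, $\rho=\sqrt{1-\omega/2}$ and $w_\nu=1$. If the class contains an equilibrium $\bx^*$, then $|\bx^0-\bx^*|\le|\bx^1-\bx^0|+\rho|\bx^0-\bx^*|$. Hence
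\begin{equation}\label{eq:stop}
|\bx^k-\bx^*|\le\frac{\rho^k}{1-\rho}\,|\bx^1-\bx^0| .
\end{equation}
This gives the following procedures.

\begin{enumerate}[(i)]
\item Approximating all equilibria. Run Algorithm~\ref{alg:avg} on each class until the right-hand side of \eqref{eq:stop} is at most $\varepsilon$. The runs are independent. In each of them, a player solves
\[
O\Bigl(\frac q{1-\rho}\,\ln\Bigl(2+\frac{|\bx^1-\bx^0|}{(1-\rho)\varepsilon}\Bigr)\Bigr)
\]
subproblems. The output is a list of at most $m^d$ points, and every equilibrium is within $\varepsilon$ of one of them. Classes without an equilibrium may contribute spurious points.

\item Identifying integer components. If $\varepsilon<\frac12\min_\nu w_\nu$, rounding the output of a run gives the integer components of the equilibrium in its class, if there is one. When all variables are integer, a feasibility check and one ordinary BR per player test each rounded point. This computes $\cS$ exactly, or proves it empty, in finitely many steps, even if $\Omega$ is unbounded.
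\end{enumerate}

These bounds count mixed-integer subproblems, not bit operations. The number of runs is exponential in $d$, as is the size of $\cS$ in Example~\ref{ex:count}. The advantage over direct enumeration arises when the integer variables have ranges much larger than $m$; there is none for binary variables. We have not tested the methods numerically.

\section{Conclusion}

Within a residue class, mixed-integer BRs satisfy continuous optimality conditions up to a small relative error. This removes the proximity assumption of \cite{FS} for diagonally dominant games, and a separate argument removes it for regular contractive games. It also bounds the number of equilibria, and leads to BR methods that converge linearly to each of them, in both diagonally dominant and strongly monotone games.

The number of runs is optimal for strongly monotone games with noninteger $L/\mu$, and for diagonally dominant games with $\alpha<\frac14$. As $\alpha\to1$, the modulus in Theorem~\ref{th:dd}(i) is, up to logarithms, the square of the one that separates the equilibria. We do not know whether a modulus of order $1/(1-\alpha)$ suffices for convergence in general.

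\section*{Appendix}

The first statement is a standard estimate for asynchronous iterations; compare \cite{BT}.

\begin{proposition}\label{pr:async}
Let $a\in[0,1)$ and $c\ge0$, and fix a point $\bp$. Suppose that, for every $k$, $x^{k+1,\nu}=x^{k,\nu}$ for $\nu\notin\cJ^k$, and $w_\nu\|x^{k+1,\nu}-p^\nu\|\le a\wn{\bx^k-\bp}+c$ for $\nu\in\cJ^k$. Then $e_k\triangleq[\wn{\bx^k-\bp}-\frac c{1-a}]_+$ satisfies $e_k\le a^{\lfloor k/h\rfloor}e_0$.\eos
\end{proposition}

\begin{proof}
For $\nu\in\cJ^k$ we have $w_\nu\|x^{k+1,\nu}-p^\nu\|-\frac c{1-a}\le ae_k$. The other blocks do not move, so $e_{k+1}\le e_k$. Every block is updated during iterations $k,\dots,k+h-1$. Applying the first inequality to its last such update gives $e_{k+h}\le ae_k$.
\end{proof}

\begin{proposition}\label{pr:dist}
Suppose that $X_\nu$ is a rational polyhedron or has a point of $\Omega_\nu$ in its interior. Then for every $\varepsilon>0$ there is $C_\varepsilon$ such that the Euclidean distance satisfies $\dist(z,\Omega_\nu)\le\varepsilon\|z\|_2+C_\varepsilon$ for all $z\in X_\nu$.\eos
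\end{proposition}

\begin{proof}
Otherwise there are $\varepsilon>0$ and $z_j\in X_\nu$ with $\dist(z_j,\Omega_\nu)>\varepsilon\|z_j\|_2+j$. Then $s_j\triangleq\|z_j\|_2\to\infty$. Along a subsequence, $z_j/s_j$ converges to a vector $v$, which is a recession direction of the closed convex set $X_\nu$. Since $\|z_j-s_jv\|_2=o(s_j)$, we reach a contradiction once we show that $\dist(sv,\Omega_\nu)$ stays bounded as $s\to\infty$.

If $X_\nu$ is a rational polyhedron, write $v=\sum_l\lambda_lv_l$ with $\lambda_l\ge0$ and finitely many integer recession directions $v_l$. For a fixed $p\in\Omega_\nu$, the point $p+\sum_l\lfloor s\lambda_l\rfloor v_l$ lies in $\Omega_\nu$, at bounded distance from $sv$.

Suppose instead that $X_\nu$ contains the closed Euclidean ball of radius $\eta>0$ around some $p\in\Omega_\nu$. The image of $\{sv:s\ge0\}$ in the compact torus $\R^{n_\nu}/\Z^{n_\nu}$ has a finite $\eta$-net $t_1v,\dots,t_Mv$. For each $s\ge\max_lt_l$, there are thus an index $l$ and a vector $e$ with $\|e\|_2\le\eta$ such that $e+(s-t_l)v\in\Z^{n_\nu}$. The point $p+e+(s-t_l)v$ lies in $\Omega_\nu$, again at bounded distance from $sv$.
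\end{proof}

\end{document}
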